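# A Cube-Root Law for the Dynamic Optimal Transport Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic simplex algorithms for optimal transport rest on the premise that a small update barely changes the optimal basis. We ask how many basic variables an update really changes. We answer this for $\Theta(n)$ nodes with uniformly random weights and an arbitrary bounded cost matrix perturbed by, for example, Laplace noise. Moving the weight of an average node changes $\tilde\Theta(n^{1/3})$ basic variables and $\tilde\Theta(n^{2/3})$ entries of the optimal plan. The first number is a lower bound for every pivot rule. The second is a lower bound for every algorithm that stores the plan explicitly. We also give a data structure whose pivots take polylogarithmic amortized time on these instances. It maintains the explicit plan in expected $\tilde O(n^{2/3})$ time per update, which is optimal up to logarithmic factors.

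## 1 Introduction

In discrete *optimal transport (OT)*, mass is shipped at minimum cost from supply nodes $A$ to demand nodes $B$. The optimal plan is supported on a spanning tree, called the *basis*. For $\Theta(n)$ nodes, Xu and Ding [1] maintain this tree with a Skip Orthogonal List. It uses $O(n^2)$ space and handles an update in expected $O(sn)$ time, where $s$ is the number of simplex iterations. They assume that $s$ is small, on the grounds that an update should disturb only a small part of the solution.

We determine the size of this part in the random model of Section 2.2. Scale the weights so that an average node has weight $\Theta(1)$, and move one unit of weight from one supply node to another.

- **Basic variables.** The number $k$ of variables that enter the basis is $\tilde\Theta(n^{1/3})$, both in expectation and with probability $1-o(1)$. Every pivot rule has $s\ge k$. By a theorem of Fukuda, Lüthi and Namiki [2], $k$ is exactly the least possible number of admissible (criss-cross) pivots.
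- **Entries of the plan.** The expected number of entries whose value changes is $\tilde\Theta(n^{2/3})$.
- **Update time.** The explicit plan can be updated in expected amortized time $\tilde O(n^{2/3})$, using $\tilde O(n)$ working space.

On these instances the bound $O(sn)$ is therefore at least $\tilde\Omega(n^{4/3})$ under any pivot rule, and any recomputation costs $\Omega(n)$. Our time bounds depend on the random model, whereas the per-pivot bound of [1] holds for all inputs.

### 1.1 Related Works

**Exact Algorithms.** Minimum cost flow can be solved in almost linear time [3], and conditional worst-case lower bounds are known for network problems with changing weights [4]. Keck's network simplex [5] postpones pricing a row until the accumulated potential shifts exceed its slack, but comes with no complexity bound. Our data structure uses a per-arc version of this idea, in the manner of kinetic data structures [6].

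**Pivot Counts.** Dadush and Hähnle [7] bound the number of bases crossed by a segment shifted by an exponential random vector. Appendix B is a count of this kind. Smoothed lower bounds for the static network simplex appear in [8]. Both works concern particular pivot rules.

**Stability of Random Optima.** Aldous and Percus [9] study scaling exponents for near-optimal solutions. Chatterjee and Ray [10] prove a qualitative stability theorem for random assignment. Li et al. [11] show that history-independent assignments need $\Omega(\log n)$ changes per update. We know of no earlier determination of the exponents above.

Among the ideas we borrow, probing an instance with an extra arc follows the cavity method [12]. Uniform weights simplify the analysis because the constraint matrix is totally unimodular; see [13] for another use of such weights.

### 1.2 Overview of Our Approach

**First, we probe the instance by adding one random arc.** The intuition is that $k$ entering arcs span a subtree made of about $k$ paths of length $\sqrt{n/k}$. Each path can carry about $\sqrt{k/n}$ units, so one unit requires $k^3\approx n$. For the upper bound we show that many entering arcs work in parallel. For the lower bound we must exclude shortcuts of large capacity. We do so by comparing the instances obtained from different added arcs with a common end.

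**Second, we refresh adjusted costs lazily.** A pivot that cuts off $q$ nodes shifts their potentials by only $\tilde O(1/q)$. Only $\tilde O(1)$ arcs at those nodes have such a small adjusted cost.

Section 2 gives the model and the tools. Section 3 determines the size of an update, and Section 4 presents the data structure. The appendices prove two probabilistic lemmas.

## 2 Preliminaries

### 2.1 Optimal Transport

Let $n\le|A|,|B|\le2n$, $V=A\cup B$ and $N=|V|$. Arcs $e=(i,j)$ go from $i\in A$ to $j\in B$. The signed weights are $w_i=\alpha_i$ and $w_j=-\beta_j$. For potentials $\pi\in\mathbb R^V$, the *adjusted cost* is $c_e^\pi=c_e-\pi_i+\pi_j$.

Our instances are almost surely generic: no cycle has alternating cost zero, and no proper nonempty node set has weight zero. The optimal *state* $(T,X,\pi)$, consisting of the basis, the plan and the potentials modulo constants, is then unique.

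**Lemma 1.** *Let $(X,\pi)$ and $(\hat X,\hat\pi)$ be optimal primal–dual pairs on the same arcs, for weights $w$ and $\hat w$. Put $D=\hat\pi-\pi$. View $f=\hat X-X$ as a flow that uses $e$ backward when $f_e<0$.*

*(a) The flow $f$ is acyclic, $D$ is non-increasing along it, and $c^\pi_e=D_i-D_j$ when $f_e>0$. The total flow crossing the boundary of $\{D>m\}$ equals $(\hat w-w)(\{D>m\})$.*

*(b) Suppose the support of $X$ is a spanning tree, and $f$ has one source and one sink. Then $D$ is largest at the source and smallest at the sink.*

*(c) Add an arc $(i,j)$ of generic cost $\pi_i-\pi_j-\theta$ to a generic instance. If $\theta<0$, the state does not change. If $\theta>0$, the arc becomes basic, and the potentials change by a function whose maximum and minimum differ by $\theta$.*

*Proof.* (a) If $f_e>0$, then $e$ is tight for $\hat\pi$, so $D_i-D_j=c_e^\pi\ge0$. If $f_e<0$, then likewise $D_j-D_i=c_e^{\hat\pi}\ge0$. A directed cycle would consist of tight arcs, contradicting genericity.

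(b) If $\{D>m\}$ is proper and nonempty, some arc in the support of $X$ crosses its boundary. That arc is not tight for $\hat\pi$, so $f$ is nonzero on it. By (a), the set contains the source and not the sink.

(c) The old potentials stay feasible exactly when $\theta<0$. Otherwise the new arc carries some $x>0$, and the rest of the new plan is optimal for $w-x(1_i-1_j)$. Apply (b) with source $j$ and sink $i$. ∎

### 2.2 The Random Model

Fix a constant $\kappa\ge1$.

- **Costs.** The $c_{ij}$ are independent. Each has a density that lies between $e^c/\kappa$ and $\kappa e^c$ for $c\le0$. This covers any bounded matrix plus independent Laplace or logistic noise.
- **Weights.** The law $\mathbb W$ has density proportional to $e^{-M}$ on the cone $\{\alpha,\beta\ge0:\sum\alpha_i=\sum\beta_j\}$, where $M$ is the common sum. Thus $\alpha/M$ and $\beta/M$ are independent uniform probability vectors, and $M\sim\mathrm{Gamma}(N-1)$. Weights and costs are independent.
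- **Update.** Fix distinct $u,v\in A$ and $\delta\in[n^{-1/2},1]$. Prescribe any values $\alpha_u>0$ and $\alpha_v>\delta$ with $\alpha_u+\alpha_v\le\kappa\log n$. Draw the other weights from $\mathbb W$ conditioned on these values. Then move weight $\delta$ from $v$ to $u$.

This update is the Weight Modification of [1]. Its reversal is again an update of the model. Write $(T,X,\pi)$ and $(T',X',\pi')$ for the old and new states, and put
$$k=|T'\setminus T|,\qquad f=X'-X,\qquad \ell=|\{e:f_e\ne0\}|,\qquad\lambda=\pi'-\pi.$$
The arcs of $T'\setminus T$ are *entering*, and those of $T\setminus T'$ are *leaving*. We write $F\lesssim G$ for $F\le G\log^{O(1)}n$, with constants depending only on $\kappa$. *Negligible* means $n^{-\omega(1)}$.

Each $c_{ij}$ is the least point of a Poisson process whose intensity $h_{ij}$ is the hazard rate of $c_{ij}$. Below $c_0=-\log(2\kappa)$, this rate lies between $e^c/\kappa$ and $2\kappa e^c$. We reset it to $e^c$ above $c_0$ and double $\kappa$, so that
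$$e^c/\kappa\le h_{ij}(c)\le\kappa e^c\qquad\text{for all }c.$$
This alters only costs above $c_0$. Lemma 3 gives $\pi_i-\pi_j<c_0$ for all pairs, except with negligible probability, and in that case the state is unaffected.

We treat every Poisson point as a parallel arc, and call the set of all arcs $\omega$. The *Mecke formula* [14, Theorems 4.1 and 4.4] states that, for $F\ge0$,
$$\mathbb E\sum_{e\in\omega}F(e,\omega)=\sum_{i,j}\int\mathbb E\,F\big((i,j,c),\ \omega+(i,j,c)\big)\,h_{ij}(c)\,dc,$$
and likewise for tuples of distinct arcs.

**Lemma 2.** *Under $\mathbb W$, the pair $(T,\pi)$ has density proportional to*
$$\prod_{ij\in T}h_{ij}(\pi_i-\pi_j)\cdot\exp\Big(-\sum_{i,j}\int_{-\infty}^{\pi_i-\pi_j}h_{ij}\Big).\tag{1}$$
*Given $(T,\pi)$, the nonbasic arcs form the Poisson process restricted to $c^\pi>0$. Given $(T,\omega)$, the basic flows are independent $\mathrm{Exp}(1)$ variables.*

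*Prescribing $\alpha_u,\alpha_v$ multiplies the density of $(T,\omega)$ by a factor that depends only on the degrees of $u,v$ and is at most $n^{O(1)}$. The basic flows not incident to $u,v$ remain $\mathrm{Exp}(1)$ and independent of all other flows.*

*Proof.* For a spanning tree, the map from its arc costs to $\pi$ is unimodular. By the Mecke formula, (1) is then the intensity of dual feasible trees, and the remaining arcs have the stated law. The map from tree flows to weights is also unimodular, and $M=\sum_e x_e$. So on the cone of every dual feasible tree, $\mathbb W$ is the same constant times $\prod_e e^{-x_e}dx_e$.

Let $\gamma_d\le1$ be the $\mathrm{Gamma}(d)$ density, and let $\phi$ be the density of $(\alpha_u,\alpha_v)$ at the prescribed values. The factor is $\gamma_{\deg u}(\alpha_u)\gamma_{\deg v}(\alpha_v)/\phi$. Given $M$, the density of $(\alpha_u,\alpha_v)$ is
$$(|A|-1)(|A|-2)\,M^{-2}\big(1-(\alpha_u+\alpha_v)/M\big)^{|A|-3}.$$
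Restricting to $M\in[N/2,2N]$ gives $\phi\ge n^{-O(1)}$. ∎

### 2.3 Regular States

Put $H_{ij}=e^{\pi_i-\pi_j}$ and $Z=\sum_{i,j}H_{ij}$. Let $R_z$ be the row or column sum of $H$ at node $z$, and let $p_z=R_z/Z$. Then $p$ is a probability vector on each of $A$ and $B$, and $H_{ij}=Zp_ip_j$. A *side* is a component of $T$ minus one arc.

**Definition 1.** A state is *regular* with parameter $L$ if the following hold.

- **(R1)** All degrees in $T$ and all $R_z$ are at most $L$. Also $n/L\le Z\le Ln$ and $p_z\ge2^{-L}$. In particular, $p_z\le L^2/n$ and $H_{ij}\le L^3/n$.
- **(R2)** $V$ splits into subtrees of $T$ with at most $L$ nodes each. Each contains a supply node and a demand node with $R_z\ge1/L$.
- **(R3)** Any $m$ nodes span a subtree of $T$ with at most $L\sqrt{mn}$ nodes.
- **(R4)** Every ball of radius $r\ge1$ in $T$ has at most $Lr^2$ nodes.
- **(R5)** If $Q$ is $V$ or a side and $0\le y\le1$, at most $L(1+y|Q|)$ nonbasic arcs incident to $Q$ have adjusted cost at most $y$.
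- **(R6)** Every side $Q$ with $L\le|Q|\le N/2$ has an outgoing and an incoming nonbasic arc of adjusted cost at most $L/|Q|$.
- **(R7)** Every dual feasible tree $\hat T$ with $\max\hat H_{ij}\le1$ satisfies $\sum(\hat H_{ij}-H_{ij})_+\le L|\hat T\setminus T|$.
- **(R8)** Every path of $r\ge L$ arcs in $T$, traversed in either direction, has a backward arc with flow at most $L/r$.

**Lemma 3.** *There is an integer $L\lesssim1$ such that, under $\mathbb W$ and for both states of an update, regularity fails with negligible probability. Moreover $\mathbb EZ^2\le n^{O(1)}$.*

The proof is in Appendix A. By Cauchy–Schwarz, irregular states contribute negligibly to all expectations in Section 3.

## 3 The Size of an Update

**Theorem 1.** *Let $K=\delta^{2/3}n^{1/3}$. Then*
$$\mathbb Ek\lesssim K\qquad\text{and}\qquad\Pr[k\le t]\lesssim\sqrt{t/K}\quad\text{for all }t\ge1.$$
*If $\delta\ge n^{-1/2}\log^Cn$ for a sufficiently large constant $C$, then*
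$$\mathbb Ek=\tilde\Theta(K),\qquad\mathbb E\|X'-X\|_1=\tilde\Theta(K),\qquad\mathbb E\ell=\tilde\Theta(\delta^{1/3}n^{2/3}).$$

If the total mass is scaled to about one, this says that moving mass $\varepsilon\approx\delta/n$ in a marginal moves mass $\tilde\Theta(\varepsilon^{2/3})$ in the plan.

The bounds on $k$ also cover inserting, deleting or relocating (with fresh noise) a node of weight $\delta$. To see this, let $\alpha_u$, or $\alpha_v-\delta$, or both tend to zero with $\alpha_u+\alpha_v$ fixed. The bounds are uniform, and both bases are eventually constant, with each vanishing node attached as a leaf.

### 3.1 Entering Arcs and Moved Mass

Let $k_x$ be the number of entering arcs with new flow at most $x$.

**Lemma 4.** *We have $\big|\mathbb Ek-\frac12\mathbb E\|f\|_1\big|\lesssim1$, and $\mathbb Ek_x\lesssim x\,\mathbb E\ell+1$ for all $x>0$.*

*Proof.* Condition on $(T',\omega)$ and take $e\in T'$ not incident to $u$ or $v$. Condition also on all new flows except $\xi=x'_e$, which is $\mathrm{Exp}(1)$ by Lemma 2.

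Varying $\xi$ changes the weights at both ends of $e$ equally, in both instances. If the old flow $x_e$ is positive for some $\xi$, then changing this entry alone keeps the old plan optimal, as long as the entry stays nonnegative. Such a $\xi$ exists, because $|f_e|\le\delta$ by Lemma 1(a). Hence $x_e=(\xi-\tau)_+$ for a constant $\tau$, and $f_e=\min(\xi,\tau)$. Conditionally,
$$\Pr[e\notin T]=1-e^{-\tau_+}=\mathbb E(f_e)_+,\qquad\Pr[e\notin T,\ \xi\le x]\le x\Pr[f_e\ne0].$$
Sum over $e$ and use $\sum(f_e)_+=\frac12\|f\|_1$. The arcs at $u$ and $v$ contribute $\lesssim1$ by (R1). ∎

### 3.2 The Upper Bound

**Lemma 5.** *For all $x>0$, $\mathbb Ek\lesssim\delta/x+\mathbb Ek_x+1$.*

*Proof.* By Lemma 1(c), an added arc $(i,j,c)$ is entering exactly when $\pi_i-\pi_j<c<\pi_i'-\pi_j'$. The Mecke formula gives
$$\mathbb Ek\le\kappa\,\mathbb E\sum_{i,j}(H'_{ij}-H_{ij})_+.\tag{2}$$

Let $G(m)=\sum_{j\in B:\lambda_j\le m}p_j$, with $p$ taken from the old state. For $q=0,\dots,L$, put
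$$m_q=\min\{m:G(m)\ge2^{-q}\},\qquad B_q=\{j\in B:2^{-q}\le G(\lambda_j)<2^{1-q}\}.$$
By (R1), the sets $B_q$ cover $B$. Each $B_q$ has $p$-mass less than $2^{1-q}$, and $\lambda\ge m_q$ on it. Since $H'_{ij}=R_ip_je^{\lambda_i-\lambda_j}$,
$$\sum_{j\in B_q}(H'_{ij}-H_{ij})_+\le2^{1-q}R_i\,(e^{\lambda_i-m_q}-1)_+\le2\min\{1,(\lambda_i-m_q)_+\}\sum_{j:\lambda_j\le m_q}H'_{ij}.\tag{3}$$

Let $\mathcal Y=\{1,\frac12,\dots,2^{-L}\}$. Call an entering arc $(i,j)$ *$q$-long* if $\lambda_j\le m_q+y/2<\lambda_i$ for some $y\in\mathcal Y$. By Lemma 1(a), at most $\delta$ units cross each level. So there are at most $(L+1)\delta/x+k_x$ such arcs.

Rows with $\lambda_i-m_q<2^{-L}$ contribute at most $2^{1-L}Z'$ to (3) in total, which is negligible in expectation. For any other row $i$, let $y$ be the largest element of $\mathcal Y$ with $y\le\lambda_i-m_q$. Take $j$ with $\lambda_j\le m_q$, and add an arc $(i,j)$ of cost $\pi'_i-\pi'_j-\theta$, where $0<\theta<y/2$.

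This arc is entering, and the old state, including $p$, is unchanged. By Lemma 1(c), every difference $\lambda_z-m_q$ changes by at most $\theta$. So the arc is $q$-long in the enlarged instance. These costs have total intensity at least $yH'_{ij}/(4\kappa)$.

By the Mecke formula, the expected sum of (3) over these rows is thus at most $16\kappa$ times the expected number of $q$-long arcs. Sum over $q$ and use (2). ∎

Combining Lemmas 4 and 5 and optimizing over $x$ gives
$$\mathbb Ek\lesssim\sqrt{\delta\,\mathbb E\ell}+1.\tag{4}$$
The flow $f$ is supported on the leaving arcs and on the subtree of $T'$ spanned by their ends, $u$ and $v$. Indeed, any other arc of $T'$ is a bridge of $T\cup T'$ that does not separate $u$ from $v$. By (R3) and Jensen's inequality,
$$\mathbb E\ell\lesssim\sqrt{n(\mathbb Ek+1)}.\tag{5}$$
Together, (4) and (5) give $\mathbb Ek\lesssim K$ and $\mathbb E\ell\lesssim\delta^{1/3}n^{2/3}$.

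### 3.3 The Lower Bound

Put $\psi(a)=\min(|a|,1)$ and $\Psi(m)=\sum_{z\in V}\psi(\lambda_z-m)$. We first show that if few arcs enter, then $\lambda$ is nearly constant.

**Lemma 6.** *If both states are regular, then $\Psi(m)\le5L^6k$ for some value $m$ of $\lambda$.*

*Proof.* We may assume $k<N/(2L)$, since $\Psi\le N$. Applying (R7) in both directions,
$$\sum H_{ij}\,\psi(\lambda_i-\lambda_j)\le2\sum|H'_{ij}-H_{ij}|\le4Lk.$$
At most $k$ of the subtrees in (R2) contain a leaving arc. At least $n/L$ subtrees remain, and on each remaining subtree $P$ the function $\lambda$ is a constant $\lambda_P$.

The nodes provided by (R2) have $H_{ij}\ge L^{-3}/n$. Hence $\sum_{P,P'}\psi(\lambda_P-\lambda_{P'})\le4L^4nk$. For some $P'$, the sum over $P$ is at most $4L^5k$. Take $m=\lambda_{P'}$. ∎

Next, few nodes can exchange a large flow with a given node at low cost.

**Lemma 7.** *Fix a regular state, a node $z$, and numbers $0<x\le1$ and $1/n\le y\le1$. Call $z'$ linked to $z$ if $x$ units can be sent from one to the other, using an arc forward only if its adjusted cost is at most $y$, and backward only up to its flow. The number of nodes linked to $z$ is $\lesssim ny/x^2$.*

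*Proof.* Let $Y$ consist of $z$ and the ends of all nonbasic arcs of adjusted cost at most $y$. Let $S$ be the subtree spanned by $Y$, and let $Y^*$ be $Y$ together with the branch nodes of $S$. By (R5), $|Y^*|\le2|Y|\lesssim ny$.

Put $r=\lceil3L/x\rceil$, and suppose $z'$ has distance more than $2r$ from $Y^*$. Either the path from $z'$ to $S$ has at least $r$ arcs, or it meets $S$ at a node from which $S$ runs unbranched and avoids $Y$ for $r$ arcs in both directions. By (R8), each such path has an arc that passes at most $x/3$ in the required direction. So at most two arcs, of total capacity at most $2x/3$, separate $z'$ from $Y$. Thus $z'$ is not linked.

By (R4), at most $4Lr^2|Y^*|$ nodes are within distance $2r$ of $Y^*$. ∎

Fix $1\le t\le K$ and put $\Gamma=5L^6t$. Call an entering arc $(i,j)$ *central* if the new state is regular and some $m\in[\lambda_j,\lambda_i]$ has $\Psi(m)\le\Gamma$.

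For a given instance, let $\mathcal B_x$ be the bipartite graph of pairs $(i,j)$ with the following property: for a set of costs $c$ of positive measure, the added arc $(i,j,c)$ is central in the enlarged instance and carries new flow at least $x$.

**Lemma 8.** *For $0<x\le1$, all degrees in $\mathcal B_x$ are $\lesssim\sqrt{tn}/x$.*

*Proof.* The claim is trivial for $x<n^{-1/2}$. Otherwise put $y=x\sqrt{t/n}\in[1/n,1]$.

Fix $i\in A$ with neighbor set $J\neq\emptyset$. For each $j\in J$, choose a generic cost that witnesses $(i,j)\in\mathcal B_x$. Let $(X^j,\pi^j)$ be the resulting new solution, and let $x_j\ge x$ be its flow on the added arc. All these instances have the same old state. Normalize $\lambda^j=\pi^j-\pi$ so that its level $m$ is zero. Then $\lambda^j_j\le0$, and at most $2\Gamma/y$ nodes $z$ have $|\lambda^j_z|>y/2$.

By averaging, there is $z\in J$ such that all but $4\Gamma/y$ nodes $j\in J$ satisfy $|\lambda^j_z|\le y/2$ and $|\lambda^z_j|\le y/2$. For such a node $j\ne z$, the difference $D=\pi^j-\pi^z$ satisfies
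$$D_j-D_z=\lambda^j_j+\lambda^z_z-\lambda^z_j-\lambda^j_z\le y.$$

On the original arcs, $X^j$ and $X^z$ are optimal for their own marginals. These marginals differ by
$$x_j1_j-x_z1_z+(x_z-x_j)1_i.$$
Either $j$ is the only source or $z$ is the only sink. So a path decomposition of $X^j-X^z$ sends at least $x$ units from $j$ to $z$. By Lemma 1(a), $D$ is non-increasing along these paths, and their forward arcs have adjusted cost at most $y$ under $\pi^z$.

Thus $j$ is linked to $z$ in the single regular state $(X^z,\pi^z)$. Lemma 7 gives
$$|J|\lesssim1+t/y+ny/x^2\lesssim\sqrt{tn}/x.$$
For a fixed demand node the argument is symmetric, with $\lambda^i_i\ge0$ and with the paths running from $z$ to $i$. ∎

*Proof of Theorem 1.* The upper bounds were proved in Sections 3.1 and 3.2. The tail bound is trivial for $t>K$, so let $t\le K$.

By the Mecke formula, the expected number of central arcs with flow at least $x$ is at most $\kappa\,\mathbb E\sum_{(i,j)\in\mathcal B_x}(H'_{ij}-H_{ij})_+$. When both states of the original instance are regular, take $m$ from Lemma 6 and use
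$$(H'_{ij}-H_{ij})_+\le H'_{ij}\,\psi(\lambda_i-\lambda_j)\le\frac{L^3}n\big(\psi(\lambda_i-m)+\psi(\lambda_j-m)\big).$$
By Lemmas 6 and 8, the sum over $\mathcal B_x$ is $\lesssim k\sqrt{t/n}/x$. Take expectations and integrate over $n^{-2}\le x\le\delta$. Smaller $x$ contribute $O(1/n)$. We obtain
$$\mathbb E[\text{total flow on central arcs}]\lesssim K\sqrt{t/n}.\tag{6}$$

Suppose both states are regular and $1\le k\le t$, and take $m$ from Lemma 6. Since $\lambda$ is not constant, one of $\{\lambda>m\}$ and $\{\lambda\ge m\}$ is proper and nonempty. By Lemma 1, exactly $\delta$ units cross its boundary. Every arc carrying this flow is central for the update or for its reversal. Applying (6) to both,
$$\Pr[1\le k\le t]\lesssim\frac K\delta\sqrt{t/n}=\sqrt{t/K}.$$

It remains to treat $k=0$. In that case the path from $u$ to $v$ in $T$ carries all $\delta$ units, so by (R8) it has fewer than $L/\delta$ arcs. Delete the first or the last arc of this path. For at least one of these choices, the component of the opposite endpoint holds at least half of the $p$-mass of $B$.

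The two cases are symmetric, so suppose the deleted arc is $(u,j)$. Condition on $\pi$ and on the remaining forest. By Lemma 2, $j$ is distributed over the demand nodes of the component of $v$ with probabilities at most $2\kappa^2p_j$. By (R1) and (R4), it lies within distance $L/\delta$ of $v$ with probability $\lesssim1/(\delta^2n)=K^{-3}$. This completes the tail bound.

When $K$ exceeds a large power of $\log n$, the tail bound gives $\mathbb Ek\gtrsim K$. Lemma 4 then gives $\mathbb E\|f\|_1\gtrsim K$, and (4) gives $\mathbb E\ell\gtrsim K^2/\delta=\delta^{1/3}n^{2/3}$. ∎

## 4 A Dynamic Network Simplex Method with Optimal Update Time

### 4.1 The Overall Structure

We count arithmetic operations and assume read-only access to the cost matrix. Call an entry *short* if $c_{ij}\le c^*=\log(L^3/n)$. By a Chernoff bound, every node has $\lesssim1$ short arcs, except with negligible probability. The structure has three parts.

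- **Flows.** A link/cut tree [15] stores $T$ and its flows.
- **Keys.** Each short nonbasic arc $e$ has a key $\tilde c_e$, equal to its adjusted cost when it was last *refreshed*. We keep the invariant that neither end of $e$ has changed its potential by more than $\tilde c_e/4$ since then. Hence $\tilde c_e/2\le c^\pi_e\le3\tilde c_e/2$.
- **Euler tour.** An Euler tour tree [16] stores the potentials. Next to each node it stores one record per incident short nonbasic arc. The record holds the key and the amounts by which the potential may still rise and fall.

We use lazy addition and keep subtree sizes, minima and maxima. Cutting, linking, shifting the potentials of a component, extracting its least key, and finding a violated invariant then take $O(\log n)$ time each.

### 4.2 The Details for an Update

**Algorithm 1 (Weight Modification).** Repeat the following steps.

1. Push flow from $u$ to $v$ along the tree path, and update the total cost at rate $\pi_u-\pi_v$. Stop once $\delta$ units have been sent. If a backward arc empties first, cut it and let $Q$ be the smaller side.
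2. Inspect the records of $Q$ in increasing order of key. Keep the least true adjusted cost $\Delta$ of an arc from the side of $u$ to the side of $v$. End the scan when the next key exceeds $2\Delta$.
3. Shift the potentials of $Q$ by $\Delta$ if $u\in Q$, and by $-\Delta$ otherwise. Link the best arc, delete its records, and create records for the cut arc.
4. Refresh every arc that violates the invariant.

If step 2 finds no arc, or if at any time $\max_A\pi-\min_B\pi>c^*$, solve the new instance from scratch in strongly polynomial time [17] and rebuild.

The algorithm is always exact. Uninspected short arcs at $Q$ have adjusted cost greater than $\Delta$, and the last test certifies all arcs that are not short. So until a rebuild it follows the *parametric path*: the sequence of optimal bases for $w+\tau(1_u-1_v)$, $0\le\tau\le\delta$.

**Lemma 9.** *The parametric path has $\lesssim\delta\sqrt n$ pivots in expectation. If a family of pairs $(T,\omega)$ has negligible probability under $\mathbb W$, the expected number of its members on the path is negligible.*

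The proof is in Appendix B.

**Theorem 2.** *After polynomial preprocessing, Algorithm 1 maintains the exact optimal cost, with $O(\log n)$-time access to entries of the plan, in expected amortized time $\tilde O(\delta\sqrt n)$ per update. It uses expected working space $\tilde O(n)$. It can maintain the explicit plan in expected amortized time $\tilde O(\delta^{1/3}n^{2/3})$. For $\delta\ge n^{-1/2}\log^Cn$, every algorithm that maintains the explicit plan needs expected time $\tilde\Omega(\delta^{1/3}n^{2/3})$.*

*Proof.* At each pivot, charge $\min(1,\Delta/c^\pi_e)$ for every short nonbasic arc $e$ incident to $Q$.

These charges pay for all inspections and refreshes, up to a factor $O(\log n)$. The best arc has key at most $2\Delta$, so every inspected arc has key at most $2\Delta$ and adjusted cost at most $3\Delta$. It is therefore charged at least $1/3$. Between two refreshes of $e$, one of its ends moves by more than $\tilde c_e/4$ while $c^\pi_e\le3\tilde c_e/2$. So $e$ is charged at least $1/6$ in that period.

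Suppose the bases before and after the pivot satisfy (R1)–(R7), and every node has $\lesssim1$ short arcs. Then the arc that should enter is short, and no rebuild occurs. If $|Q|<L$, the total charge is $\lesssim1$. Otherwise $\Delta\le L/|Q|$ by (R6), and we split the arcs by adjusted cost.

- At most $2L$ arcs have adjusted cost at most $1/|Q|$, by (R5).
- For each dyadic $y\in[1/|Q|,1]$, the arcs with adjusted cost in $(y/2,y]$ are charged at most $L(1+y|Q|)\cdot2L/(y|Q|)\le4L^2$.
- The remaining $\lesssim|Q|$ arcs are charged at most $L/|Q|$ each.

So such a pivot has amortized cost $\tilde O(1)$. Every other pivot, and every rebuild, takes polynomial time. By Lemmas 3 and 9, their expected total cost is negligible. Lemma 9 now gives the first time bound.

For the explicit plan, read $T\setminus T'$ from the list of pivots. Enumerate the subtree of $T'$ spanned by $u$, $v$ and the ends of these arcs: root $T'$ at $u$, and follow parent pointers from each of these nodes until a visited node is met. As shown for (5), this subtree and the leaving arcs contain all changed entries, and their expected number is $\tilde O(\delta^{1/3}n^{2/3})$.

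Finally, every explicit algorithm must rewrite $\ell$ entries, so Theorem 1 gives the lower bound. ∎

The amortized bounds hold for any sequence of updates in which each update individually follows the model. For example, fix the triples $(u,v,\delta)$ in advance, choose each direction by a fair coin, and skip infeasible moves. This process preserves $\mathbb W$. For large $\kappa$, pairs heavier than $\kappa\log n$ are rare enough to be solved from scratch.

## 5 Conclusion and Future Work

For noisy costs and uniformly random weights, a unit update changes $\tilde\Theta(n^{1/3})$ basic variables, and maintaining the explicit plan takes $\tilde\Theta(n^{2/3})$ time. We have not removed the logarithmic factors, and the constants grow quickly as the noise shrinks relative to the range of the costs. Two questions remain. Can an efficient pivot rule find a sequence of $\tilde O(n^{1/3})$ pivots? And what exponent replaces $1/3$ for noiseless Euclidean costs in a fixed dimension?

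## Appendix A. Proof of Lemma 3

Each property weakens as $L$ grows, so we may prove each with its own power of $\log n$ and take the largest, with $L\ge\log^2n$. By Lemma 2, it suffices to prove (R1)–(R7) under $\mathbb W$. We omit the phrase "except with negligible probability."

**(R8).** A path of $r$ arcs has at least $r/2-5$ backward arcs not incident to $u$ or $v$. By Lemma 2, all their flows exceed $L/r$ with probability at most $e^{-L/3}$. There are at most $N^2$ paths.

**(R1).** Each weight is $M$ times a coordinate of a uniform probability vector, so all weights are at most $\log^2n$. Given $T$, a node of degree $d$ has a $\mathrm{Gamma}(d)$ weight, which is at least $d/2$ with probability at least $1/2$. Hence all degrees are at most $2\log^2n$.

Given $T$ and the demand potentials, (1) makes the row sums $R_i$ independent. For a node of degree $d$, the unnormalized density of $R=R_i$ lies between $\kappa^{-d}R^{d-1}e^{-\kappa R}$ and $\kappa^dR^{d-1}e^{-R/\kappa}$. So its density is at most $\kappa^{3d}R^{d-1}e^{-R/\kappa}/(d-1)!$, and
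$$\Pr[R\le a]\le(\kappa^3a)^d/d!,\qquad\Pr[R\ge a]\le(2\kappa^4)^de^{-a/(2\kappa)}.\tag{7}$$
Column sums are symmetric. Shifting all supply potentials together shows that (7) also holds for $Z$, with $d=N-1$. This gives (R1) and the bound on $\mathbb EZ^2$.

**(R2).** By the degree bound, $T$ splits greedily into subtrees with between $\log^5n$ and $\log^8n$ nodes. Each has at least $\log^2n$ supply nodes and at least $\log^2n$ demand nodes. Apply (7) with $a=1/(2\kappa^3)$, together with the conditional independence above.

**Independent arrows.** Fix $\pi$ satisfying the bounds in (R1). By (1), $T$ is a random spanning tree with conductances $h_{ij}(\pi_i-\pi_j)$. The associated random walk $P$ satisfies
$$\kappa^{-2}p_{z'}\le P(z,z')\le\kappa^2p_{z'}\lesssim1/n$$
for $z,z'$ in opposite parts. Let every node except a root $\rho$ independently draw an arrow according to $P$. Conditioned on having no cycle, the arrows have the law of $T$, as in [18].

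By the matrix-tree theorem, the probabilities of having no cycle, summed over $\rho$, equal $\prod_{\mu\ne1}(1-\mu)$, where $\mu$ ranges over the eigenvalues of $P$. The spectrum is symmetric, so this equals $2\prod_{0<\mu<1}(1-\mu^2)$.

On $A$, each row of $P^2$ lies between $\kappa^{-2}p$ and $\kappa^2p$. So these eigenvalues satisfy $\mu^2\le1-\kappa^{-2}$ and $\sum\mu^2\le\kappa^2$, and the product is at least $e^{-\kappa^4}$. For some $\rho$, the conditioning event therefore has probability $\Omega(1/n)$. It suffices to bound the following events for independent arrows.

**(R3).** Fix $m$ nodes and put $\nu=\lceil\sqrt{mn}\log n\rceil$. From each node in turn, follow arrows until reaching $\rho$ or a visited node. If more than $2\nu$ nodes are visited, then at least $2\nu$ arrows are drawn, and at most $m$ of them land on visited nodes.

Among the first $\nu$ arrows, at least $(\nu-m)/2$ land in each of $A$ and $B$. Each lands on a node with $p_z\ge1/(4n)$ with conditional probability at least $1/(2\kappa^2)$. So, except with probability $e^{-\Omega(\nu)}$, the visited set then has $p$-mass $\Omega(\nu/n)$ in both parts. Each of the next $\nu$ arrows lands on a visited node with conditional probability $\Omega(\nu/n)$.

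We may assume $\nu\le N$. By a Chernoff bound, the whole event has probability $e^{-\Omega(\nu^2/n)}=e^{-\Omega(m\log^2n)}$. Take a union bound over $m$ and the at most $N^m$ sets.

**(R4).** Fix $z$ and $r$. Let $Y$ count the nodes whose path of $r$ arrows meets the path of $r$ arrows from $z$. In a tree, these nodes include the ball of radius $r$ around $z$.

Put $q=\lceil\log^2n\rceil$, and expose the paths of $z,z_1,\dots,z_q$ in order. When $z_a$ is reached, the visited set $U$ has at most $q(r+1)$ nodes. For $z_a$ to be counted, either $z_a\in U$ or one of at most $r$ fresh arrows lands in $U$. Hence
$$\mathbb EY^q\le\big(q(r+1)(1+Nr\max P)\big)^q.$$
Markov's inequality gives $Y\lesssim r^2$, except with probability $e^{-q}$. Take a union bound over $z$ and $r$.

**(R5) and (R6).** Condition on $(T,\pi)$. The count in (R5) is Poisson with mean at most $\kappa(e^y-1)\sum_{z\in Q}R_z\lesssim y|Q|$. Take a union bound over $Q$ and dyadic $y\ge1/(2n)$.

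Deleting one arc splits at most one subtree of (R2). So if $|Q|\le N/2$ and $|Q|$ exceeds a suitable power of $\log n$, then $Q$ has $p$-mass $\gtrsim|Q|/n$ in both parts, and its complement has $p$-mass $\gtrsim1$ in both parts. In each direction, the number of crossing nonbasic arcs of adjusted cost at most $y$ is then Poisson with mean $\gtrsim y|Q|$. This gives (R6).

**(R7).** A tree $\hat T$ with $|\hat T\setminus T|=q\ge1$ and $\max\hat H\le1$ is determined by $q$ arcs of $T$ and $q$ nonbasic arcs of cost at most $0$. Arcs of such cost have total intensity at most $4\kappa n^2$. Given these choices, the other arcs leave $\hat T$ dual feasible with probability at most $\exp(-\sum(\hat H-H)_+/\kappa)$. By the Mecke formula, the expected number of violations is at most $\sum_{q\ge1}(4\kappa n^2Ne^{-L/\kappa})^q$, which is negligible. ∎

## Appendix B. Proof of Lemma 9

Almost surely the pivots occur at distinct values of $\tau$. For each fixed $\tau$, Lemma 2 applies with prescribed weights $(\alpha_u+\tau,\alpha_v-\tau)$. Divide $[0,\delta]$ into intervals of length $\epsilon$. For small enough $\epsilon$, each interval contains at most one pivot. The arc cut by that pivot is a backward arc of the $u$–$v$ path, with flow at most $\epsilon$ at the start of the interval.

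An arc not incident to $u$ or $v$ has such a flow with conditional probability at most $\epsilon$. By Fatou's lemma, the expected number of pivots that cut such an arc from a basis in a family $\mathcal F$ is at most
$$\delta\,\sup_\tau\mathbb E\big[\operatorname{dist}_{T_\tau}(u,v)\,;\ (T_\tau,\omega)\in\mathcal F\big].$$
This is $\lesssim\delta\sqrt n$ by (R3), and it is negligible when $\mathcal F$ is.

The path arc at $u$ is traversed forward, so it is never cut. Every linked arc has its supply end on the side of $u$, so no arc at $v$ is ever linked. Hence at most $\deg_T v$ pivots cut an arc at $v$, and $\mathbb E\deg_Tv\lesssim1$. This proves the first claim.

A pivot that cuts an arc $e$ at $v$ requires $\deg v\ge2$. Under $\mathbb W$ and given $(T,\omega)$, the joint density of $(x_e,\alpha_v-x_e,\alpha_u)$ is then a product of Gamma densities, hence at most $1$. So in each interval, such a pivot from a basis in $\mathcal F$ has probability at most $\epsilon\Pr_{\mathbb W}[\mathcal F]/\phi$, where $\phi\ge n^{-O(1)}$. Sum over the intervals, and apply Lemma 2 to the final basis. This proves the second claim. ∎
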